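\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,dsfont,geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\Lmap}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Lorenz dominance and social evaluation]{Vector Lorenz dominance and rank dependent social evaluation: a short proof for bounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan, Henry, Pass and Rivero compare multi-attribute allocations through their vector Lorenz maps. They state that a social evaluation functional respects this comparison exactly when it can be written as a weighted sum of vector quantiles, with weights that are mixtures of indicators of lower orthants. We give a short proof of this characterization for rank dependent functionals with bounded weights. The same proof derives rank dependence itself, if the functional is only assumed to be non negative, Lipschitz and affine in comonotonic mixtures. It uses one family of exponential transfers and one application of the Hahn--Banach theorem. Some restriction is unavoidable: the unrestricted statement is false, and with two resources it fails even for a rank dependent functional. For rank dependent functionals with arbitrary weights, we show that it holds up to additive constants and pointwise approximation.

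\vskip20pt
\noindent\textit{Keywords}: Lorenz map, social evaluation, rank dependence, vector quantiles, comonotonicity

\vskip10pt
\noindent\textit{JEL codes}: D63
\end{abstract}

\maketitle

\section*{Introduction}

Lorenz curves owe their normative content to a correspondence with social preferences. A planner who adds up incomes with rank specific weights agrees with all Lorenz comparisons precisely when the weights decrease with rank. Conversely, one distribution Lorenz dominates another when all such planners prefer it. See \citet{weymark}, \citet{yaari} and \citet{aaberge01} for this approach with a single resource.

\citet{FHPR} carry the correspondence over to several resources. They define a Lorenz map by integrating the vector quantile of \citet{CGHH} over lower orthants. To each vector~$m$ of non negative measures they attach a rank dependent functional~$S_m$, recalled in~(\ref{eq:weights}) below. Their main result, announced in their abstract and stated as their proposition~3, comprises three assertions. First, each~$S_m$ is compatible with Lorenz dominance. Second, unanimous preference by the~$S_m$ implies Lorenz dominance. Third, every compatible functional is an~$S_m$. They obtain the first assertion by exchanging two integrals and the second by taking point masses. We have nothing to simplify there, and repeat their argument in proposition~\ref{prop:unanimity}. Point masses, however, say nothing about an arbitrary compatible functional, so their proof does not establish the third assertion.

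That assertion cannot be proved as printed, because it is false. A compatible functional need not be rank dependent, and a compatible rank dependent functional need not be an~$S_m$ (examples~\ref{ex:product} and~\ref{ex:unbounded}). We prove it for all rank dependent functionals with bounded weights, and for all non negative Lipschitz functionals that are affine in comonotonic mixtures (proposition~\ref{prop:main}). These conditions, together with compatibility, describe exactly the~$S_m$ with finite~$m$. For arbitrary weights, the assertion holds up to additive constants and pointwise approximation (proposition~\ref{prop:closure}). Our proof of proposition~\ref{prop:main} is longer than the few lines printed in \citet{FHPR}, since it supplies the missing direction, of which we know no other proof. Its simplicity lies in its ingredients. In particular, it dispenses with the representation theorem of \citet{GH}, on which \citet{FHPR} rely for rank dependence.

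With one resource, one can move a little income between two ranks and read off the monotonicity of the weights. With several, a rank preserving transfer must be a gradient, so the components of the Lorenz map cannot be varied freely, and the functional does not even determine its weights (example~\ref{ex:curl}). We therefore leave the weights aside and construct the measures directly. To do so, we replace cumulative shares by cumulative means. The identical allocation becomes a constant function, and the Hahn--Banach theorem applies. Transfers proportional to~$\exp(t(u_1+\cdots+u_d))$ do the rest: large positive~$t$ gives the positivity that is needed, and~$t\to-\infty$ shows that the measures are finite.

Several of the ingredients are known. The cumulative mean of a single resource is the Bonferroni, or scaled conditional mean, curve studied in \citet{aaberge07}. Separation or extension followed by an integral representation is a standard method, used for dual utility by \citet{DR} and for multivariate certainty equivalents by \citet{whitmeyer}. \citet{wei} linearizes functionals of scalar Lorenz curves by perturbing a reference curve, as we do, and discusses how singularities at the endpoints obstruct integral representations. Proposition~\ref{prop:closure} adapts the usual separation argument for generators of stochastic orders, for which see \citet{muller}.

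\subsubsection*{Plan of the paper}

Section~\ref{sec:map} fixes notation. Section~\ref{sec:eval} contains the characterization and the examples that delimit it. Appendix~\ref{app:tools} states the outside results we use, and appendix~\ref{app:proofs} contains the proofs.

\section{Lorenz map and cumulative means}
\label{sec:map}

\subsection{Definition of the Lorenz map}

Write~$I:=[0,1]^d$ and~$\iota:=(1,\ldots,1)\in\R^d$. For~$r\in I$, the box~$[0,r]$ has volume~$v(r):=r_1\cdots r_d$. Inequalities between vectors are component-wise, integrals are over~$I$ unless otherwise indicated, and~$\|T\|_1:=\sum_j\int|T_j(u)|\,du$.

An allocation is a random vector~$X$ in~$\R_+^d$ whose components have finite positive means. The underlying probability space carries a random vector~$U$ uniform on~$I$. Dividing each component of~$X$ by its mean gives~$\tilde X$. The vector quantile~$Q_{\tilde X}$ is the almost everywhere unique gradient of a convex function such that~$Q_{\tilde X}(U)$ has the law of~$\tilde X$ (see appendix~\ref{app:tools}). These quantiles make up the convex set
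\[
\K:=\Big\{Q=\nabla\psi:\ \psi\text{ convex on }(0,1)^d,\ Q\geq0\text{ a.e.},\ \int Q(u)\,du=\iota\Big\}.
\]
Indeed, each~$Q\in\K$ is the quantile of the allocation~$Q(U)$. The constant~$\iota\in\K$ corresponds to the identical allocation.

\begin{definition}[Lorenz map and Lorenz order, \citealp{FHPR}]
For an integrable map~$T:I\to\R^d$, let
\[
\Lmap[T](r):=\int_{[0,r]}T(u)\,du,
\]
with components~$\Lmap_j[T]$. The Lorenz map of~$X$ is~$\Lmap[Q_{\tilde X}]$. We write~$X\succcurlyeq_\Lmap X'$ when~$\Lmap[Q_{\tilde X}]\geq\Lmap[Q_{\tilde X'}]$ on~$I$.
\end{definition}

\subsection{Cumulative means and exponential transfers}

The cumulative mean of a continuous map~$T:I\to\R^d$ is
\begin{equation}
\label{eq:mean}
A[T](r):=\int T(r_1u_1,\ldots,r_du_d)\,du,\qquad\text{so that}\qquad\Lmap[T]=v\,A[T].
\end{equation}
It is continuous on the closed cube, and Lipschitz if~$T$ is. Moreover, $A[\iota]=\iota$ and~$A[T](\iota)=\int T$. Exponential transfers have explicit cumulative means:
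\begin{equation}
\label{eq:exp}
E_t(u):=e^{t(u_1+\cdots+u_d)}\iota,\qquad
A[E_t](r)=\prod_{k=1}^dh(tr_k)\,\iota,\qquad
h(x):=\int_0^1e^{xs}ds.
\end{equation}
For~$t\neq0$, $E_t$ is the gradient of~$e^{t(u_1+\cdots+u_d)}/t$, which is convex when~$t>0$.

\section{Compatible social evaluation functionals}
\label{sec:eval}

\subsection{Lorenz dominance and unanimity}

A social evaluation functional~$S$ assigns a real number to each allocation. It is \emph{compatible} if~$X\succcurlyeq_\Lmap X'$ implies~$S(X)\geq S(X')$. Allocations with the same normalized quantile dominate each other. A compatible functional is therefore a function on~$\K$, and we write~$S(Q)$ for its value.

A functional is \emph{rank dependent} if it equals
\[
S_\phi(Q):=\int\phi(u)^\top Q(u)\,du
\]
for some measurable weights~$\phi:I\to\R_+^d$. Let~$m=(m_1,\ldots,m_d)$ be a vector of non negative $\sigma$-finite Borel measures on~$I$.\footnote{Requiring $\sigma$-finiteness excludes no real valued~$S_m$. If~$S_m(\iota)<\infty$, then~$\phi_m$ is finite almost everywhere, so each~$m_j$ is finite on all boxes~$[u,\iota]$ with~$v(u)>0$. Mass on~$\{v=0\}$ can be deleted, since it affects~$\phi_m$ only on a null set.} We write~$S_m$ for the functional, possibly infinite, with weights
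\begin{equation}
\label{eq:weights}
\phi_m(u):=\Big(\int\mathds 1\{u\leq r\}\,dm_j(r)\Big)_{j=1}^d.
\end{equation}

\begin{proposition}[\citealp{FHPR}]
\label{prop:unanimity}
For every~$m$ and every~$Q\in\K$,
\begin{equation}
\label{eq:mix}
S_m(Q)=\sum_{j=1}^d\int\Lmap_j[Q]\,dm_j.
\end{equation}
Hence~$X\succcurlyeq_\Lmap X'$ if and only if~$S_m(X)\geq S_m(X')$ for all~$m$.
\end{proposition}

\subsection{Characterization}

The allocations~$Q(U)$ and~$Q'(U)$ are comonotonic, in that each individual has the same rank in both. Mixing them amounts to mixing their quantiles. The first property below is thus a cardinal form of comonotonic independence.

\begin{definition}[Affine and Lipschitz functionals]
A function~$S:\K\to\R$ is \emph{affine} if
\[
S(\lambda Q+(1-\lambda)Q')=\lambda S(Q)+(1-\lambda)S(Q')
\]
for all~$Q,Q'\in\K$ and~$\lambda\in[0,1]$. It is \emph{Lipschitz} if there is an~$M$ such that~$|S(Q)-S(Q')|\leq M\|Q-Q'\|_1$ for all~$Q,Q'\in\K$.
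\end{definition}

\begin{proposition}[Characterization]
\label{prop:main}
For any~$d\geq1$ and any social evaluation functional~$S$, the following are equivalent.
\begin{enumerate}
\item $S=S_m$ for some finite non negative measures~$m_1,\ldots,m_d$ on~$I$.
\item $S$ is compatible and rank dependent with bounded weights.
\item $S$ is compatible, non negative, affine and Lipschitz.
\end{enumerate}
\end{proposition}

Non negativity in~(3) is only a normalization. A Lipschitz functional is bounded on~$\K$, so it becomes non negative when a large constant is added. Infinite measures are accounted for by summation: the real valued~$S_m$ are exactly the convergent series of functionals that satisfy~(1).

Without the Lipschitz condition, an approximate version remains true. It applies in particular to every real valued rank dependent functional.

\begin{proposition}[Arbitrary weights]
\label{prop:closure}
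An affine functional~$S$ is compatible if and only if, for every finite set~$F\subset\K$ and every~$\varepsilon>0$, there are a constant~$c$ and finitely supported measures~$m$ such that~$|S-c-S_m|<\varepsilon$ on~$F$.
\end{proposition}

\subsection{Examples}

We now rule out three stronger forms of proposition~\ref{prop:main}. First, compatibility alone does not yield rank dependence, even up to a strictly increasing transformation.

\begin{example}[Product of shares]
\label{ex:product}
The functional
\[
S(Q):=\Lmap_1[Q](1/3,1,\ldots,1)\;\Lmap_1[Q](2/3,1,\ldots,1)
\]
is compatible, non negative and Lipschitz. Let~$Q_1$ take the values~$x_1\leq x_2\leq x_3$ on the three thirds of the range of~$u_1$, and let the other components of~$Q$ equal~$1$. Then~$S(Q)=x_1(x_1+x_2)/9$. The profiles~$(0,0,3)$ and~$(0,3/2,3/2)$ both have value~$0$, whereas their equal mixtures with~$(1,1,1)$ have values~$4/72$ and~$7/72$. No affine functional ranks these four allocations as~$S$ does.
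\end{example}

Second, the conclusion must be~$S_\phi=S_m$. It cannot be strengthened to~$\phi=\phi_m$.

\begin{example}[Weights are not identified]
\label{ex:curl}
Let~$d=2$, and let~$g\neq0$ be smooth and compactly supported in~$(0,1)^2$, with partial derivatives in~$[-1,1]$. Set~$\phi:=(1+\partial_2g,1-\partial_1g)$. Integration by parts gives~$\int(\partial_2g\,\partial_1\psi-\partial_1g\,\partial_2\psi)=0$ for every convex~$\psi$. Hence~$S_\phi=2$ on~$\K$, and~$S_\phi$ is compatible. The first component of~$\phi$ is continuous, non constant and equal to~$1$ near the boundary. It therefore does not agree almost everywhere with a non increasing function, whereas every~$\phi_m$ is non increasing.
\end{example}

Third, boundedness in~(2) and the Lipschitz condition in~(3) cannot be dropped, even if infinite measures are allowed in~(1).

\begin{example}[Unbounded weights]
\label{ex:unbounded}
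Let~$d=2$ and~$\phi(u):=\mathds 1\{u_1<u_2\}\,u/u_2^2$. Then~$S_\phi$ is real valued and compatible, but there are no measures~$m$ and constant~$c$ such that~$S_\phi=c+S_m$. The proof in appendix~\ref{app:proofs} shows that this planner cares only about the individuals on the edge~$u_2=0$.
\end{example}

\section*{Concluding remarks}

Among rank dependent functionals with bounded weights, those that respect vector Lorenz dominance are exactly the finite non negative mixtures of cumulative shares. The construction of measures against cumulative means requires no bound on the weights. The bound serves to keep these measures off the lower faces of the cube, to make~$m$ finite, and to pass from smooth to general quantiles. With two resources, example~\ref{ex:unbounded} shows that a Rawlsian concern for a lower face can be expressed by integrable weights. For unbounded weights we have proved only the approximate representation of proposition~\ref{prop:closure}.

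\appendix

\section{Results used in the proofs}
\label{app:tools}

\subsection*{Vector quantiles}
By \citet{mccann}, for any probability distribution~$P$ on~$\R^d$ there is a convex function~$\psi$ on~$(0,1)^d$ such that~$\nabla\psi(U)$ has law~$P$, and~$\nabla\psi$ is unique almost everywhere. This is needed only to define~$Q_{\tilde X}$ and to identify the set~$\K$.

\subsection*{Linear functionals}
By the Hahn--Banach theorem, a bounded linear functional on a subspace of a normed space extends to the whole space with the same norm. By the Riesz representation theorem, a positive linear functional on~$C(I)$ is integration against a finite non negative Borel measure. See theorems~5.16 and~2.14 of \citet{rudin}.

\section{Proofs of the main results}
\label{app:proofs}

\begin{proof}[Proof of proposition~\ref{prop:unanimity}]
Tonelli's theorem applied to~$\mathds 1\{u\leq r\}Q_j(u)$ gives~(\ref{eq:mix}), so dominance implies preference by each~$S_m$. For the converse, $\Lmap_j[Q](r)$ is itself~$S_m(Q)$ when~$m_j=\delta_r$ and the other measures vanish.
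\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:main}]
Proposition~\ref{prop:unanimity} gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is immediate. Assume~(3).

We first extend~$S$ to a linear functional on the span of~$\K$ such that, for some constant~$C$,
\begin{equation}
\label{eq:bound}
|S(T)|\leq C\|T\|_1.
\end{equation}
Under~(2), this extension is just~$\int\phi^\top T$. In general, write~$T=aQ-bQ'$ with~$a,b\geq0$ and~$Q,Q'\in\K$, and set~$S(T):=aS(Q)-bS(Q')$. This is well defined and linear, because~$S$ is affine and~$\tau:=a-b$ is determined by~$\int T=\tau\iota$. Since~$T-\tau\iota$ has zero integral, it is a multiple of a difference of two elements of~$\K$. Hence~$|S(T)|\leq M\|T-\tau\iota\|_1+|\tau|S(\iota)\leq(2M+S(\iota))\|T\|_1$.

Let~$\W$ be the vector space of gradients~$T=\nabla f$, with~$f\in C^2(I)$, such that~$\int T=\tau\iota$ for some~$\tau\in\R$. It contains~$\iota$ and every~$E_t$. The quantile~$Q^0(u):=u+\iota/2$ is bounded away from zero and has Jacobian equal to the identity. For~$T\in\W$, we thus have
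\begin{equation}
\label{eq:perturb}
Q^0+\varepsilon T\in(1+\varepsilon\tau)\K\quad\text{for all small }\varepsilon>0.
\end{equation}
In particular, $\W$ lies in the span of~$\K$.

\medskip
\noindent\emph{Step 1: if~$T\in\W$ and~$A[T]\geq0$, then~$S(T)\geq0$.}
Suppose first that~$\tau=0$. By~(\ref{eq:mean}) and~(\ref{eq:perturb}), $Q^0+\varepsilon T$ belongs to~$\K$ and dominates~$Q^0$, so compatibility gives~$S(T)\geq0$.

In general, it suffices to treat~$T+\delta\iota$ for each~$\delta>0$. After rescaling, we may therefore assume that~$\tau=1$ and that each component~$A_j[T]$ is strictly positive on~$I$. Then~$\log A_j[T]$ is Lipschitz and vanishes at~$\iota$, so there is a~$c>0$ with
\[
A[T](r)\geq\prod_{k=1}^de^{-c(1-r_k)}\,\iota\qquad\text{for all }r\in I.
\]
Let~$Z:=E_{2c}/h(2c)^d$, which belongs to~$\K\cap\W$. Since~$h(2x)=e^x\sinh(x)/x$ and~$\sinh(x)/x$ increases on~$\R_+$, we have~$h(2cs)/h(2c)\leq e^{-c(1-s)}$ for~$s\in[0,1]$. By~(\ref{eq:exp}), $A[Z]\leq A[T]$. The case~$\tau=0$, applied to~$T-Z$, gives~$S(T)\geq S(Z)\geq0$.

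\medskip
\noindent\emph{Step 2: representation by cumulative means.}
Give~$C(I;\R^d)$ the norm~$\|g\|_\infty:=\max_{j,r}|g_j(r)|$. Step~1, applied to~$\|A[T]\|_\infty\,\iota\pm T$, yields~$|S(T)|\leq S(\iota)\|A[T]\|_\infty$ on~$\W$. Hence~$A[T]\mapsto S(T)$ is well defined, and by Hahn--Banach it extends to a linear functional~$\Lambda$ on~$C(I;\R^d)$ of norm~$S(\iota)=\Lambda(\iota)$. This functional is positive, since~$0\leq g\leq\iota$ implies~$\Lambda(g)=\Lambda(\iota)-\Lambda(\iota-g)\geq0$. The Riesz theorem provides finite non negative measures~$\nu_j$ on~$I$ with
\begin{equation}
\label{eq:nu}
S(T)=\sum_{j=1}^d\int A_j[T]\,d\nu_j\qquad\text{for all }T\in\W.
\end{equation}

\medskip
\noindent\emph{Step 3: from means to shares.}
Take~$T=n^dE_{-n}$. Then~$\|T\|_1\leq d$, and by~(\ref{eq:exp}),
\[
A_j[T](r)=\prod_{k=1}^d\int_0^ne^{-r_ks}\,ds\ \uparrow\ \frac1{v(r)}\in[1,\infty]\qquad\text{as }n\to\infty.
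\]
By~(\ref{eq:bound}), (\ref{eq:nu}) and monotone convergence, $\sum_j\int v^{-1}d\nu_j\leq Cd$. So~$\nu_j$ has no mass on~$\{v=0\}$, and~$dm_j:=v^{-1}d\nu_j$ is a finite measure. By~(\ref{eq:mean}), equation~(\ref{eq:nu}) becomes
\begin{equation}
\label{eq:final}
S(T)=\sum_{j=1}^d\int\Lmap_j[T]\,dm_j\qquad\text{for all }T\in\W.
\end{equation}

\medskip
\noindent\emph{Step 4: general quantiles.}
Each~$Q\in\K$ is a $\|\cdot\|_1$-limit of elements of~$\W$. Indeed, $Q(\theta u+(1-\theta)\iota/2)$ tends to~$Q$ in this norm as~$\theta\uparrow1$, and is the gradient of a convex function on a neighborhood of~$I$. Mollifying gives smooth gradients~$T^n\to Q$, and then~$T^n+\iota-\int T^n$ belongs to~$\W$ and tends to~$Q$. Both sides of~(\ref{eq:final}) are continuous for~$\|\cdot\|_1$, so~(\ref{eq:final}) holds on~$\K$. By~(\ref{eq:mix}), $S=S_m$.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:closure}]
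Approximation on pairs of quantiles implies compatibility, by proposition~\ref{prop:unanimity}. Conversely, suppose that approximation fails on~$F=\{Q^1,\ldots,Q^N\}$. By~(\ref{eq:mix}), the vector~$(S(Q^i))_i$ then lies outside the closed convex cone of~$\R^N$ generated by~$\pm(1,\ldots,1)$ and the vectors~$(\Lmap_j[Q^i](r))_i$, for~$j\leq d$ and~$r\in I$. A separating hyperplane gives~$\lambda\in\R^N$ with
\[
\sum_i\lambda_i=0,\qquad\sum_i\lambda_i\Lmap[Q^i]\geq0,\qquad\sum_i\lambda_iS(Q^i)<0.
\]
Rescale~$\lambda$ so that its positive and negative parts each sum to~$1$. Then~$\sum_i\lambda_i^+Q^i\in\K$ dominates~$\sum_i\lambda_i^-Q^i\in\K$, and has a smaller value because~$S$ is affine. Hence~$S$ is not compatible.
\end{proof}

\begin{proof}[Proof of example~\ref{ex:unbounded}]
Let~$Q=\nabla\psi\in\K$. Being convex and non decreasing, $\psi$ is Lipschitz on~$(0,a)^2$ for each~$a<1$. It thus extends continuously to~$[0,1)^2$, and we normalize~$\psi(0,0)=0$. For~$s\in(0,1)$, let~$\Psi(s)$ be the supremum of~$\psi$ on~$(0,s)\times(0,1)$. Both~$\psi(ts,t)$ and~$\psi(s,t)$ increase to~$\Psi(s)$ as~$t\uparrow1$. The change of variables~$u=(ts,t)$ gives
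\[
S_\phi(Q)=\int_0^1\!\!\int_0^1\frac{d}{dt}\psi(ts,t)\,dt\,ds=\int_0^1\Psi(s)\,ds=1+\int_0^1\psi(s,0)\,ds,
\]
where the last equality uses~$\int Q_2=1$. This is finite: $\psi(\cdot,0)\leq\psi(\cdot,t)$, and the latter is bounded for almost every~$t$ because~$Q_1$ is integrable. Moreover,
\[
\psi(s,0)=\lim_{t\downarrow0}\frac1t\int_0^t[\psi(s,y)-\psi(0,y)]\,dy=\lim_{t\downarrow0}\frac{\Lmap_1[Q](s,t)}{t},
\]
so~$S_\phi$ is compatible.

Suppose that~$S_\phi=c+S_m$. Let~$f\in C^2(I)$ satisfy~$f(0,0)=0$ and~$\int\nabla f=0$. Evaluating at the quantiles~$Q^0+\varepsilon\nabla f$ and~$Q^0$ of~(\ref{eq:perturb}) and subtracting, we obtain
\[
\int_0^1f(s,0)\,ds=\int\Lmap_1[\nabla f]\,dm_1+\int\Lmap_2[\nabla f]\,dm_2.
\]
For~$f=u_1(1-u_1)u_2(1-u_2)$, the left side is zero. Both integrands on the right are non negative, and~$\Lmap_1[\nabla f](r)=\int_0^{r_2}f(r_1,y)\,dy$ is positive on~$(0,1)\times(0,1]$. So~$m_1$ has no mass on that set. For~$f=u_1(1-u_1)$, we have~$\Lmap[\nabla f](r)=(r_1(1-r_1)r_2,0)$. The right side is then zero, while the left side is~$1/6$, a contradiction.
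\end{proof}

\end{document}
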